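# Marginal Distance Correlations Control Joint Dependence in Monotone Models and Give Nearly Minimax Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests that aggregate marginal distance correlations look at one pair of coordinates at a time, while the hypothesis of interest concerns two whole vectors. This paper connects the two for monotone models, a nonparametric class that contains monotone regressions and totally positive distributions. We prove that the total variation distance from independence is at most five times the sum of the square roots of the marginal rank distance correlations. The constant does not depend on the dimension, and no moment or smoothness condition is needed. It follows that the maximum and average tests are uniformly consistent against joint dependence with polynomially many observations. We also prove lower bounds for all tests. When the coordinates within each vector are weakly dependent, detecting distance $\varepsilon$ takes $(pq)^{3/2}/\varepsilon^2$ observations up to logarithmic factors, and the average test attains this rate. For a scalar response with $\delta$ marginally dependent dimensions, the rate is $\delta\min(\delta,\sqrt p)/\varepsilon^2$. It is attained by the maximum test for $\delta\le\sqrt p$ and by the average test beyond.

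**Keywords:** distance correlation, total variation, monotone likelihood ratio, minimax testing

## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,n$, be independent draws from $F_{XY}$. We measure dependence by the total variation distance
$$\beta(X,Y)=\sup_{E}\,|F_{XY}(E)-(F_X\otimes F_Y)(E)|$$
and consider the hypotheses
$$H_0:\ F_{XY}=F_XF_Y,\qquad H_A:\ \beta(X,Y)\ge\varepsilon .$$
Distance correlation [1] characterizes independence, but in high dimensions it can reduce to a measure of linear association [2]. A popular remedy is to compute it for every pair of coordinates and aggregate. Shen and Dong [3] study the maximum and the average of these marginal statistics. They describe consistency through the number $\delta(X,Y)$ of dependent pairs.

Such results concern marginal dependence only. Dependent vectors can have $\delta(X,Y)=0$, as the XOR example in [3] shows, and Gao et al. [4] exhibit a loss of power from marginal aggregation. Shen and Dong argue that examples with $\delta(X,Y)=0$ are artificial. Even if they are excluded, a quantitative question remains. A strong joint dependence might leave only a minute trace on each pair, and a test that examines whole vectors might need far fewer observations.

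In this paper we answer that question for monotone models. Theorem 1 bounds $\beta(X,Y)$ by the marginal distance correlations with an absolute constant. Theorem 2 gives sample sizes at which the maximum and average tests, applied to ranks, detect every alternative in the class. Theorem 3 shows that, in the regimes of Corollary 1, no test improves on them by more than logarithmic factors. Proofs and examples are collected in the appendix.

## 2 Background

This section fixes notation and reviews the closest results. Vectors are ordered coordinatewise, and $\wedge,\vee$ denote the coordinatewise minimum and maximum.

### Distance Correlation

As in [3], $\mathrm{Dcov}$ and $\mathrm{Dcor}$ are taken without a square root, and $\mathrm{Dcov}_n,\mathrm{Dcor}_n$ are the bias-corrected sample versions [5]. The maximum and the average of the $pq$ marginal sample correlations are $\mathrm{MDcor}_n$ and $\mathrm{ADcor}_n$. The set $\Delta(X,Y)$ consists of the pairs $(s,t)$ for which $X^s$ and $Y^t$ are dependent, and $\delta(X,Y)=|\Delta(X,Y)|$.

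We work on the rank scale. If $F_s$ is the distribution function of $X^s$, put
$$U^s=F_s(X^s-)+\xi_s\{F_s(X^s)-F_s(X^s-)\},$$
and define $V^t$ from $Y^t$ likewise. All the $\xi$'s are uniform on $[0,1]$ and independent of everything else. Each $U^s$ and $V^t$ is then uniform. We write
$$\rho_{st}=12\,\mathrm{Cov}(U^s,V^t),\qquad r_{st}=\mathrm{Dcor}(U^s,V^t).$$
The sample counterparts $\hat{\mathbf U},\hat{\mathbf V}$ are the coordinatewise ranks divided by $n$, with ties broken at random.

### Positive Dependence

For laws on $\mathbb R^q$, $\mu\le_{st}\nu$ means that $\int\phi\,d\mu\le\int\phi\,d\nu$ for all bounded measurable nondecreasing $\phi$.

A *grid* is a product of finite partitions of $\mathbb R$ into intervals, with single points allowed. We write $\mu\preceq\nu$ if on every grid the cell probabilities satisfy
$$\mu(i)\nu(j)\le\mu(i\wedge j)\,\nu(i\vee j).$$
This is the multivariate likelihood ratio order. It holds whenever densities with respect to a product measure satisfy the same inequality [6]. A law with $\mu\preceq\mu$ is called totally positive (MTP$_2$).

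A vector $X$ with values in a product set $\mathcal X=\prod_s\mathcal X_s\subset\mathbb R^p$ is *conditionally increasing* (cf. [7]) if the following holds for every $J\subset[p]$. The law of the other coordinates given $X^J=x$ has a version that is $\le_{st}$-nondecreasing in $x\in\prod_{s\in J}\mathcal X_s$. Independent coordinates have this property, and so does every MTP$_2$ density that is positive on $\mathcal X$ [6].

### Hypothesis Test

Without restrictions on $F_{XY}$, no valid test of independence is uniformly consistent [8]. Under Sobolev smoothness of order $m$, detecting $L^2$ separation $\varepsilon$ takes about $\varepsilon^{-2-(p+q)/(2m)}$ observations [8, 9]. For unrestricted binary vectors, order $2^{(p+q)/2}/\varepsilon^2$ observations are necessary [10]. Both rates are exponential in the dimension.

Polynomial rates are known for mutual independence in parametric families such as Ising models [11]. Pairwise rank tests are known to be optimal for mutual independence against Gaussian copula alternatives [12, 13]. Rubinfeld and Servedio [14] test uniformity of a monotone mass function on the cube with polynomially many observations. We know of no earlier result showing that marginal tests are optimal against joint dependence over a nonparametric class.

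### Difference from Covariance Inequalities

For associated variables, vanishing covariances imply independence [15, 16], so the qualitative content of Theorem 1 is classical. The known quantitative forms bound characteristic functions [16] or covariances of Lipschitz functions [17] by sums of covariances. For binary variables every function is Lipschitz, and there Theorem 1 is close to those results and to the variance bound in [18].

The new point is control of total variation, which involves every measurable event, for variables of any type. Association cannot give this even when $p=q=1$, as Appendix A3 shows.

## 3 Main Results

### 3.1 Monotone Models

**Definition 1.** The pair $(X,Y)$ is a *monotone model* if, after changing the signs of some coordinates, it satisfies (A) and at least one of (B) and (B′). Here $P_x$ is a version of the law of $Y$ given $X=x\in\mathcal X$.

- **(A)** $X$ is conditionally increasing.
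- **(B)** $P_x\preceq P_{x'}$ whenever $x\le x'$, including $x=x'$.
- **(B′)** The coordinates of $Y$ are binary, and $P_x\le_{st}P_{x'}$ whenever $x\le x'$.

The signs are unknown to the statistician. The class contains every MTP$_2$ density that is positive on a product set.

It also contains $Y^t=f_t(X)+e_t$, where $X$ satisfies (A) and the $f_t$ are arbitrary measurable nondecreasing functions. The errors are independent of each other and of $X$, and each is log-concave or zero. Monotone logistic and Poisson regressions are included too. In particular, when $q=1$ and $X$ has independent coordinates, $f$ may be any function that is monotone, in either direction, in each argument. It may be discontinuous and have interactions of all orders.

### 3.2 Marginal Dependence Controls Joint Dependence

**Theorem 1.** *Every monotone model satisfies*
$$\beta(X,Y)\ \le\ \frac{10}{3}\sum_{s,t}|\rho_{st}|\ \le\ 5\sum_{(s,t)\in\Delta(X,Y)}\sqrt{r_{st}} .$$
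*Consequently, if $\beta(X,Y)\ge\varepsilon$ and $\delta(X,Y)\le\delta$, then*
$$\max_{s,t}r_{st}\ge\frac{\varepsilon^2}{25\,\delta^2},\qquad \sum_{s,t}r_{st}\ge\frac{\varepsilon^2}{25\,\delta}.$$

The first inequality is tight within a factor of five for every $p$ (Appendix A3). Since $|\rho_{st}|\le6\beta(X^s,Y^t)$, it gives the subadditivity
$$\beta(X,Y)\le20\sum_{s,t}\beta(X^s,Y^t).$$
The theorem also has uses outside testing. Consider a stationary sequence with positive MTP$_2$ densities and lag-$k$ Spearman correlation $\rho_k$. Applying the theorem to finite blocks bounds its absolute regularity coefficient at gap $m$ by $\frac{10}3\sum_{k\ge m}(k-m+1)\rho_k$.

### 3.3 Consistency for Testing Joint Dependence

We use the statistics of [3] on ranks, with cutoffs that are valid in finite samples. Let $n\ge6$.

- The **maximum test** rejects when $\mathrm{MDcor}_n(\hat{\mathbf U},\hat{\mathbf V})$ exceeds the upper $\alpha/(pq)$ quantile of $\mathrm{Dcor}_n$ between two independent random rankings.
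- The **average test** rejects when
$$\mathrm{ADcor}_n(\hat{\mathbf U},\hat{\mathbf V})>\left\{\frac{2\,\mathrm{ADcor}_n(\hat{\mathbf U},\hat{\mathbf U})\,\mathrm{ADcor}_n(\hat{\mathbf V},\hat{\mathbf V})}{\alpha\,n(n-3)}\right\}^{1/2}.$$

The power of the average test depends on the dependence within each vector. For independent copies $U_1,\dots,U_4$ of $U$, let $w_X$ be the $L^4$ norm of
$$\|U_1-U_3\|_1+\|U_2-U_4\|_1-\|U_1-U_4\|_1-\|U_2-U_3\|_1,$$
and define $w_Y$ from $V$. This variable is a sum of $p$ symmetric terms bounded by $2$. Hence $w_X\le2p$ always, and $w_X\le3\sqrt p$ for independent coordinates.

**Theorem 2.** *Both tests have level at most $\alpha$ under every distribution in $H_0$. For $\alpha,\gamma\in(0,1)$ there is $C=C(\alpha,\gamma)$ such that the following hold against every monotone model with $\beta(X,Y)\ge\varepsilon$ and $\delta(X,Y)\le\delta$.*

*(i) The maximum test has power at least $1-\gamma$ if $n\ge C\,\delta^2\log(2pq)/\varepsilon^2$.*

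*(ii) The average test has power at least $1-\gamma$ if $n\ge C\max(\delta,\sqrt{pq})\,w_Xw_Y/\varepsilon^2$.*

Thus order $(pq)^2/\varepsilon^2$ observations suffice over the whole class, and order $(pq)^{3/2}/\varepsilon^2$ suffice under weak dependence within the vectors. The chi-square cutoffs of [3] are of no larger order than ours, so the power statements hold for them too. We make no claim about their level.

### 3.4 Optimality among All Tests

Write $L=\log(pq/\varepsilon)$.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property for $\varepsilon\le\varepsilon_0$. Take any test that has level $\alpha$ under the uniform law on $\{\pm1\}^{p+q}$.*

*(i) If $n\le c\,(pq)^{3/2}/(\varepsilon^2L^4)$, its power is at most $\alpha+\frac14$ against some monotone model with $\beta(X,Y)\ge\varepsilon$.*

*(ii) If $\delta\in[p]$ and $n\le c\,\delta\min(\delta,\sqrt p)/(\varepsilon^2L^2)$, the same holds with a model that satisfies (B) and has $\delta(X,Y)\le\delta$.*

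*In both cases $X$ and $Y$ are each uniform on their cubes.*

So the lower bounds hold even when $F_X$ and $F_Y$ are known and have independent coordinates.

Fix $\kappa\ge3$. Let $n^*$ be the smallest sample size at which some level-$0.05$ test has power at least $0.9$ against all monotone models with
$$\beta(X,Y)\ge\varepsilon,\quad \delta(X,Y)\le\delta,\quad w_X\le\kappa\sqrt p,\quad w_Y\le\kappa\sqrt q .$$
Theorems 2 and 3 combine as follows.

**Corollary 1.** *For $\varepsilon\le\varepsilon_0$, the quantity $\varepsilon^2n^*$ obeys these bounds up to constant factors.*

| Regime | Lower bound | Upper bound | Attained by |
|---|---|---|---|
| $\delta\le\sqrt p$, any $q$ | $\delta^2/L^2$ | $\delta^2\log(2pq)$ | maximum test |
| $\sqrt p\le\delta\le p$, fixed $q$ | $\delta\sqrt p/L^2$ | $\delta\sqrt p$ | average test |
| $\delta=pq$, any $p,q$ | $(pq)^{3/2}/L^4$ | $(pq)^{3/2}$ | average test |

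Shen and Dong recommend the maximum for sparse dependence and the average for diffuse dependence. For a response of fixed dimension, the corollary places the changeover at $\delta\approx\sqrt p$. It also shows that at every $\delta$ one of these two tests is nearly optimal for the full independence hypothesis.

## 4 Conclusion

In monotone models, marginal distance correlations control the total variation distance from independence. The maximum and average tests are therefore tests of joint independence with polynomial sample size. In the regimes of Corollary 1, looking beyond pairs gains at most logarithmic factors in the worst case.

Some gaps remain. With unrestricted dependence within the vectors, our bounds place the minimax rate only between $(pq)^{3/2}$ and $(pq)^2$, up to logarithms. When $q$ grows, intermediate values of $\delta$ are not settled, and the lower bound $(pq)^{3/2}$ uses models of type (B′). Non-monotone relationships, such as the quadratic example in [3], lie outside the class.

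---

# APPENDIX

Below, $C$ denotes an absolute constant that may change from line to line.

## A1 Technical Prerequisite

We use four standard facts.

**(F1)** On a product of finite chains, $\preceq$ is preserved when each coordinate is passed independently through a TP$_2$ Markov kernel [6]. A kernel $R$ is TP$_2$ if $R(i,j')R(i',j)\le R(i,j)R(i',j')$ for $i<i'$ and $j<j'$.

**(F2)** The energy inequality: if $R,R',R_1,R_2$ are independent bounded real variables with $R\sim R'$ and $R_1\sim R_2$, then
$$\mathbb E|R-R'|\le2\,\mathbb E|R-R_1|-\mathbb E|R_1-R_2|.$$

**(F3)** Let a kernel of fixed order have Hoeffding components $\kappa_J$. The average of $\kappa_J$ over tuples of distinct observations has $L^2$ norm at most $Cn^{-|J|/2}\|\kappa_J\|_2$.

**(F4)** The uniform error $E_n$ of a bivariate empirical distribution function satisfies $\Pr(E_n>z)\le Ce^{-nz^2}$ [19].

We also need a representation of distance covariance. For a scalar pair $(U,V)$ with uniform marginals, put
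$$D(u,v)=\Pr(U\le u,V\le v)-uv,$$
$$\psi_{uv}(i,j)=(1\{U_i\le u\}-1\{U_j\le u\})(1\{V_i\le v\}-1\{V_j\le v\}).$$
Then $\mathbb E\psi_{uv}(1,2)=2D(u,v)$. From $|x-x'|=\int(1\{x\le u\}-1\{x'\le u\})^2du$ we get
$$\iint\psi_{uv}(1,2)\psi_{uv}(3,4)\,du\,dv=\tfrac14\,a(U)\,a(V),\tag{1}$$
where $a(U)=|U_1-U_3|+|U_2-U_4|-|U_1-U_4|-|U_2-U_3|$. The right side is an unbiased kernel for distance covariance, so its U-statistic is $\mathrm{Dcov}_n$.

Let $H_n(u,v)$ be the average of $\psi_{uv}(i,j)\psi_{uv}(k,l)$ over distinct $i,j,k,l$. Then
$$\mathrm{Dcov}=4\iint D^2,\qquad \mathrm{Dcov}_n(\mathbf U,\mathbf V)=\iint H_n,\qquad \mathrm{Dcov}_n(\hat{\mathbf U},\hat{\mathbf V})=\frac1{n^2}\sum_{a,b}H_n(U_a,V_b).\tag{2}$$
The last identity holds because a difference of ranks counts the sample points between two values. In particular $\mathrm{Dcov}(U,U)=2/45$.

## A2 Theorem Proofs

### Proof of Theorem 1

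Write $\mathcal G(R)=\mathbb E|R-R'|$, where $R'$ is an independent copy of $R$. The first lemma is the key step. It bounds the fluctuation of a function of all coordinates by that of one-coordinate regressions.

**Lemma 1.** *Let $X$ be conditionally increasing. Let $h:\mathcal X\to\mathbb R$ and $G:\mathcal X\to\mathbb R^m$ be bounded and measurable, with*
$$\|G(x')-G(x)\|_1\le h(x')-h(x)\quad\text{for all }x\le x'.\tag{3}$$
*Then*
$$\mathbb E\|G(X)-\mathbb EG(X)\|_1\le\sum_s\mathcal G\big(\mathbb E[h(X)\mid X^s]\big)=4\sum_s\mathrm{Cov}(h(X),U^s).$$

*Proof.* Let $G_s,h_s$ be the conditional expectations of $G,h$ given $X^1,\dots,X^s$, computed with the monotone conditional laws. Condition (3) says that $h-\langle e,G\rangle$ is nondecreasing for every $e$ with $\|e\|_\infty\le1$. This property passes to the conditional expectations, so $(G_s,h_s)$ satisfies (3).

Fix $s$, and put $Z=(X^1,\dots,X^{s-1})$ and $A=X^s$. Let $A'$ be a conditionally independent copy of $A$ given $Z$. By Jensen's inequality and (3),
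$$\mathbb E\|G_s-G_{s-1}\|_1\le\mathbb E|h_s(Z,A)-h_s(Z,A')|.\tag{4}$$

Let $Q_a$ be the monotone version of the law of $Z$ given $A=a$, and set $g(a)=\int h_s(z,a)\,Q_a(dz)$. Then $g$ is nondecreasing and $g(A)=\mathbb E[h(X)\mid A]$. For all $a,b\in\mathcal X_s$,
$$\int|h_s(z,a)-h_s(z,b)|\,Q_a(dz)\le|g(a)-g(b)|.\tag{5}$$
Indeed, for $a>b$ the left side is $g(a)-\int h_s(z,b)\,Q_a(dz)$, and this last integral is at least $g(b)$ because $Q_b\le_{st}Q_a$. The case $a<b$ is symmetric.

Let $A_1,A_2$ be copies of $A$, independent of each other and of $(Z,A,A')$. Let $M$ be the median of $A,A_1,A_2$. Every nondecreasing $\phi$ satisfies
$$|\phi(A)-\phi(A_1)|+|\phi(A)-\phi(A_2)|-|\phi(A_1)-\phi(A_2)|=2|\phi(A)-\phi(M)|.\tag{6}$$
Apply (F2) conditionally on $Z$, and then (6) with $\phi=h_s(Z,\cdot)$. This bounds the right side of (4) by $2\,\mathbb E|h_s(Z,A)-h_s(Z,M)|$.

Given $(A,A_1,A_2)$, the law of $Z$ is $Q_A$. So (5), followed by (6) with $\phi=g$, gives
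$$\mathbb E\|G_s-G_{s-1}\|_1\le2\,\mathbb E|g(A)-g(M)|=\mathcal G(g(A)).$$
Summing over $s$ proves the inequality. Finally, $g(A)$ is a nondecreasing function of $U^s$. Hence $\mathcal G(g(A))=2\,\mathbb E[g(A)(2U^s-1)]=4\,\mathrm{Cov}(h(X),U^s)$. ∎

The second lemma applies the first to a likelihood ratio.

**Lemma 2.** *Let $\mu\preceq\mu$ and $\mu\preceq\nu$ on a product of $q$ finite chains. Fix thresholds $j_t$, and let $m_t,m'_t$ be the probabilities of $\{i_t>j_t\}$ under $\mu,\nu$. Then $m'_t\ge m_t$ for every $t$, and*
$$\min_t\min(m_t,1-m_t)\cdot\|\nu-\mu\|_1\le2\sum_t(m'_t-m_t).$$

*Proof.* Pass each coordinate through the TP$_2$ kernel $R(i,j)\propto\eta^{|i-j|}$ and let $\eta\downarrow0$. By (F1) and continuity, we may assume that $\mu$ and $\nu$ are strictly positive. Then $\mu$ is conditionally increasing and $\ell=\nu/\mu$ is nondecreasing. Lemma 1, applied under $\mu$ with $G=h=\ell$, gives
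$$\|\nu-\mu\|_1\le\sum_t\mathcal G(\ell_t),\qquad \ell_t=\mathbb E_\mu[\ell\mid i_t].$$
Since $\ell_t$ is nondecreasing, it equals a constant plus $\sum_jc_j1\{i_t>j\}$ with $c_j\ge0$. Put $\pi_j=\mu(i_t>j)$. Then $\mathcal G(\ell_t)=2\sum_jc_j\pi_j(1-\pi_j)$, while
$$m'_t-m_t=\sum_jc_j\{\min(\pi_j,m_t)-\pi_jm_t\}\ge\min(m_t,1-m_t)\sum_jc_j\pi_j(1-\pi_j).$$
Both claims follow. ∎

We now prove the theorem. Sign changes do not affect $\beta$, $|\rho_{st}|$ or $r_{st}$, so assume that none is needed.

Fix $v\in(0,1)$ and let $\bar v=\min(v,1-v)$. Fix a grid that separates $\{V^t\le v\}$ from $\{V^t>v\}$ for every $t$. Let $K(x)$ be the vector of cell probabilities of $V$ given $X=x$, and define
$$m_t(x)=\Pr(V^t>v\mid X=x),\qquad h=\frac1{\bar v}\sum_tm_t,\qquad \chi=\min_t\min\Big\{\frac{m_t}{1-v},\frac{1-m_t}{v}\Big\}\in[0,1].$$
We claim that each $m_t$ is nondecreasing and that
$$\chi(x)\,\|K(x')-K(x)\|_1\le2\{h(x')-h(x)\}\quad\text{for }x\le x'.\tag{7}$$

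*Under (B).* For each cut of the grid, at most one value of $Y^t$ can send $V^t$ to both sides of it. So the law of the cell of $V^t$ depends on $Y^t$ only through a finite interval partition. A strictly larger $Y^t$ never yields a smaller $V^t$, so this kernel is TP$_2$. By (F1), $K(x)\preceq K(x)$ and $K(x)\preceq K(x')$. Since $\bar v\chi\le\min_t\min(m_t,1-m_t)$, Lemma 2 gives the claim.

*Under (B′).* Discard constant coordinates, code the others by $0,1$, and let $\pi_t(x)=P_x(Y^t=1)$. A monotone coupling of $P_x$ and $P_{x'}$ gives
$$\|K(x')-K(x)\|_1\le2\sum_t\{\pi_t(x')-\pi_t(x)\}.$$
With $b=\Pr(Y^t=0)$, we have
$$\Pr(V^t>v\mid Y^t=1)-\Pr(V^t>v\mid Y^t=0)=\min\Big\{\frac vb,\frac{1-v}{1-b}\Big\}\ge\bar v .$$
Thus $m_t(x')-m_t(x)\ge\bar v\{\pi_t(x')-\pi_t(x)\}$, and the claim follows.

The function $\min\{m/(1-v),(1-m)/v\}$ is $1/\bar v$-Lipschitz in $m$. It equals $1$ at $m=1-v=\mathbb Em_t(X)$. Hence, for $x\le x'$,
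$$|\chi(x')-\chi(x)|\le h(x')-h(x),\qquad 1-\chi\le\frac1{\bar v}\sum_t|m_t-\mathbb Em_t|.$$
Together with (7), the first bound shows that $G=\chi K$ satisfies (3) with $3h$ in place of $h$. Put
$$\Gamma=\frac4{\bar v}\sum_{s,t}\mathrm{Cov}(U^s,1\{V^t>v\}).$$
Lemma 1 applied to $G$ gives $\mathbb E\|G-\mathbb EG\|_1\le3\Gamma$. Applied to each $m_t$, it gives $\mathbb E\|K-G\|_1=\mathbb E(1-\chi)\le\Gamma$. Therefore
$$\mathbb E\|K(X)-\mathbb EK(X)\|_1\le3\Gamma+2\Gamma=5\Gamma .$$
The left side is twice the value of $\beta$ between $X$ and the cell of $V$. Along refining grids that generate the Borel sets, it increases to $2\beta(X,V)$. This is at least $2\beta(X,Y)$, because $Y$ is a function of $V$. Thus
$$\min(v,1-v)\,\beta(X,Y)\le10\sum_{s,t}\mathrm{Cov}(U^s,1\{V^t>v\}).$$
Integrating over $v$ gives $\beta(X,Y)\le40\sum_{s,t}\mathrm{Cov}(U^s,V^t)=\frac{10}3\sum_{s,t}\rho_{st}$.

For each pair, $\mathrm{Cov}(U^s,V^t)=\iint D$. By (2) and Cauchy–Schwarz, this is at most $\sqrt{r_{st}/90}$ in absolute value. Since $40/\sqrt{90}<5$ and $r_{st}=0$ outside $\Delta(X,Y)$, the second inequality follows. The two consequences follow by bounding the sum by $\delta$ times its largest term, and by Cauchy–Schwarz. ∎

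### Proof of Theorem 2

We first bound the effect of using sample ranks.

**Lemma 3.** *For any scalar pair with uniform marginals, let $D^*=\sup|D|$. Then*
$$\|\mathrm{Dcov}_n(\hat{\mathbf U},\hat{\mathbf V})-\mathrm{Dcov}_n(\mathbf U,\mathbf V)\|_{L^2}\le Cn^{-1/2}(D^{*2}+1/n).$$

*Proof.* By (2), the rank statistic is the average of $\psi_{U_aV_b}(i,j)\psi_{U_aV_b}(k,l)$ over distinct $i,j,k,l$ and all $a,b$. Group the terms by their pattern of equal indices.

If at least five indices are distinct, one of the pairs $\{i,j\},\{k,l\}$ avoids both $a$ and $b$. The term then has mean $O(D^*)$. By (F3), the average over such a pattern has $L^2$ norm $O(D^*+n^{-1/2})$. Patterns with five distinct indices have total weight $O(1/n)$, and those with four have weight $O(n^{-2})$. So, up to an $L^2$ error $O(D^*/n+n^{-3/2})$, the rank statistic is the U-statistic with kernel
$$\kappa=\psi_{U_5V_6}(1,2)\,\psi_{U_5V_6}(3,4).$$

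The components $\kappa_J$ with $J\subset\{1,2,3,4\}$ add up to the kernel (1), and they contribute exactly $\mathrm{Dcov}_n(\mathbf U,\mathbf V)$. Any other $J$ meets $\{5,6\}$. If it meets $j$ of the pairs $\{1,2\},\{3,4\}$, then $|J|\ge j+1$. Integrating out the pairs that it misses gives $|\kappa_J|\le C(D^*)^{2-j}$. By (F3), these components contribute at most $C(D^{*2}n^{-1/2}+D^*/n+n^{-3/2})$, which has the stated order. ∎

Every rank vector has the same sample distance variance, a positive constant depending only on $n$. Both tests can therefore be written with covariances in place of correlations. Put
$$T=\sum_{s,t}\mathrm{Dcov}_n(\hat{\mathbf U}^s,\hat{\mathbf V}^t),\qquad T_X=\sum_{s,s'}\mathrm{Dcov}_n(\hat{\mathbf U}^s,\hat{\mathbf U}^{s'}),$$
and define $T_Y$ likewise. The average test rejects when $T>\tau$, where $\tau^2=2T_XT_Y/\{\alpha n(n-3)\}$.

**Level.** The maximum test is valid by Bonferroni's inequality.

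For the average test, let $\mathbf A$ and $\mathbf B$ be the sums over coordinates of the centered distance matrices of [5]. Then $n(n-3)$ times $T$, $T_X$, $T_Y$ equals $\langle\mathbf A,\mathbf B\rangle$, $\|\mathbf A\|^2$, $\|\mathbf B\|^2$ respectively. These matrices are symmetric, with zero diagonal and zero row sums. Such matrices form the irreducible representation of the symmetric group indexed by $(n-2,2)$, which has dimension $n(n-3)/2$.

By Schur orthogonality, the average of $T^2$ over all permutations of the rows of $\hat{\mathbf V}$ is $\alpha\tau^2$. Under $H_0$ these permutations preserve the law of the data, and they leave $\tau$ unchanged. Markov's inequality gives the level.

**Power of the maximum test.** Consider one pair, and let $\hat D(u,v)$ be the empirical covariance of $1\{U\le u\}$ and $1\{V\le v\}$. Uniformly in $(u,v)$, we have $H_n=4\hat D^2+O(1/n)$ and $|\hat D-D|\le3E_n$.

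For an independent pair, (2) shows that the rank statistic is at most $36E_n^2+C/n$. By (F4), the cutoff is at most $C\log(2pq/\alpha)/n$.

Under the alternative, Theorem 1 gives a pair with $|\iint D|\ge\varepsilon/(40\delta)$. The function $D$ is $1$-Lipschitz in each argument, so $n^{-2}\sum_{a,b}\hat D(U_a,V_b)$ is within $5E_n$ of $\iint D$. By Cauchy–Schwarz, the rank statistic of this pair is at least
$$4\Big(\frac{\varepsilon}{40\delta}-5E_n\Big)_+^2-\frac Cn .$$
Part (i) now follows from (F4).

**Power of the average test.** We compare moments with the cutoff, as in [20]. Let
$$S=\sum_{s,t}\mathrm{Dcov}(U^s,V^t),\qquad \lambda=\frac{nS}{w_Xw_Y}.$$
Theorem 1 gives $S\ge\varepsilon^2/(C\delta)$. By (1),
$$w_X^2\ge4\sum_{s,s'}\mathrm{Dcov}(U^s,U^{s'})\ge\frac{8p}{45},\tag{8}$$
and similarly for $Y$. If the constant in (ii) is large, then $n\ge pq$ and $\lambda$ is as large as we wish. Assume $\lambda\ge1$.

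*Step 1: the statistic before ranking.* Let $T_0=\sum_{s,t}\mathrm{Dcov}_n(\mathbf U^s,\mathbf V^t)$. It is the U-statistic with kernel $\langle\zeta_{12},\zeta_{34}\rangle$, where $\zeta_{ij}$ collects the functions $\psi_{uv}(i,j)$ of all $pq$ pairs in one $L^2$ space. We have $\|\mathbb E\zeta_{12}\|^2=S$. By (1) and Cauchy–Schwarz,
$$\mathbb E\langle\zeta_{12},\zeta_{34}\rangle^2\le w_X^2w_Y^2 .$$
The left side is the squared Hilbert–Schmidt norm of $\mathbb E[\zeta_{12}\otimes\zeta_{12}]$. Hence $\mathbb E\langle\zeta_{12},\mathbb E\zeta_{34}\rangle^2\le Sw_Xw_Y$, which bounds the squared norms of the first-order components. By (F3),
$$\|T_0-S\|_{L^2}\le CS(\lambda^{-1/2}+\lambda^{-1}).$$

*Step 2: ranking.* Make the sign changes of Definition 1. Each $m_t$ in the proof of Theorem 1 is nondecreasing, so by (A) the variable $V^t$ is stochastically increasing in $U^s$. Thus $D$ is nonnegative and concave in $u$.

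Suppose $D(u_0,v_0)=D^*$. The Lipschitz property gives $D(u_0,v)\ge D^*/2$ on an interval of $v$ of length $D^*$. For such $v$, concavity gives $\int D(u,v)\,du\ge D^*/4$. Hence $D^{*3}\le4\,\mathrm{Dcov}(U^s,V^t)$.

Lemma 3 and Hölder's inequality now yield
$$\|T-T_0\|_{L^2}\le C\{S^{2/3}(pq\,n^{-3/2})^{1/3}+pq\,n^{-3/2}\}.$$
By $n\ge pq$ and (8), we have $pq\,n^{-3/2}\le\sqrt{pq}/n\le CS/\lambda$. Combined with Step 1, this gives $\mathbb E|T-S|\le CS\lambda^{-1/3}$.

*Step 3: the cutoff.* For any pair of uniform variables, the Lipschitz property in both arguments gives $D^{*4}\le C\,\mathrm{Dcov}$. By Lemma 3, the expected rank statistic is then at most $C(\mathrm{Dcov}+1/n)$. With (8) and $n\ge pq$, this gives $\mathbb ET_X\le Cw_X^2$ and $\mathbb ET_Y\le Cw_Y^2$. So $\mathbb E\tau\le CS/(\lambda\sqrt\alpha)$.

By Markov's inequality,
$$\Pr(T\le\tau)\le\Pr(|T-S|\ge S/2)+\Pr(\tau\ge S/2)\le C(\lambda^{-1/3}+\lambda^{-1}\alpha^{-1/2}).$$
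This proves (ii). ∎

### Proof of Theorem 3

The idea is to hide the dependence in random monotone functions whose values on a sample look independent. Such functions were used by Blum, Burch and Langford [21] for lower bounds in learning, and related constructions appear in [14].

Put $N=\lceil(pq)^{3/2}/\varepsilon^2\rceil$ and $k=\lceil2\log_2N\rceil+k_0$, where $k_0\ge4$ is a large absolute constant. Take $\varepsilon_0\le1/e$. Then $k\le CL$, and $n\le cN$ in both cases. We write $\langle f\rangle$ for the average of $f$ over its cube.

**Step 1: random monotone functions.** For each $d$ we construct a nondecreasing $f:\{\pm1\}^d\to[0,1]$ and write $\bar f(x)=\mathbb Ef(x)$.

If $d<k^2$, let $f=\bar f$ be $\frac12+\frac12d^{-1/2}\sum_sx^s$, truncated to $[0,1]$.

If $d\ge k^2$, take a Poisson process on $[d]^k$ with uniform intensity of total mass $2^k$. Let $\mathcal T(x)$ be the set of tuples all of whose entries $s$ have $x^s=1$. Put $f(x)=1$ if the process has a point in $\mathcal T(x)$, and $f(x)=0$ otherwise. With $\bar x$ the mean of the coordinates,
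$$\bar f(x)=1-\exp\{-(1+\bar x)^k\}.$$

These functions have three properties.

*(a) Flipping one coordinate changes $\bar f$ by at most $2k/d$.* For $d<k^2$, the change is at most $d^{-1/2}\le k/d$. For $d\ge k^2$, the function $\bar f$ is $k$-Lipschitz in $\bar x$.

*(b) Let $x_1,\dots,x_N$ be independent and uniform. There are variables $F_i\in[0,1]$ such that the pairs $(x_i,F_i)$ are i.i.d., $\mathbb E[F_i\mid x_i]=\bar f(x_i)$, and*
$$\Pr(F_i\ne f(x_i)\text{ for some }i)\le5N^22^{-k}.$$
*Moreover $\mathrm{Var}\langle f\rangle\le20\cdot2^{-k}$.*

Only $d\ge k^2$ needs proof. Define $F_i$ like $f(x_i)$, but use a fresh Poisson process on $\mathcal T(x_i)\cap\bigcup_{j<i}\mathcal T(x_j)$. Given the $x$'s, the $F_i$ are independent Bernoulli variables with means $\bar f(x_i)$.

If $R$ is the number of distinct entries of a uniform tuple, the expected intensity of $\mathcal T(x_i)\cap\mathcal T(x_j)$ is
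$$2^k\,\mathbb E4^{-R}\le2^{-k}\prod_{l=0}^{k-1}(1+3l/d)\le5\cdot2^{-k}.$$
A disagreement requires an original or a fresh point in one of these intersections, which gives the bound. The same coupling with two points bounds $\mathrm{Var}\langle f\rangle=\mathbb E[f(x_1)f(x_2)]-\mathbb E[F_1F_2]$.

*(c) With probability at least $1-C2^{-k}$, we have $\langle|f-\langle f\rangle|\rangle\ge c_1$ for an absolute $c_1>0$.* For $d<k^2$ this follows from the Paley–Zygmund inequality. For $d\ge k^2$, at least three quarters of the cube has $|\bar x|\le2/k$, and there $(1+\bar x)^k\in[1/16,e^2]$. So $\langle\bar f\rangle$ is bounded away from $0$ and $1$. By the variance bound in (b), the same holds for $\langle f\rangle$ with the stated probability. Since $f$ takes only the values $0$ and $1$, the claim follows.

**Step 2: the alternatives.** Let $(p_0,q_0)=(p,q)$ in case (i) and $(p_0,q_0)=(\delta,1)$ in case (ii). Draw independent functions $f,g$ as in Step 1, in dimensions $p_0,q_0$. Put $\theta=2\varepsilon/c_1^2$, which is at most $1$ if $\varepsilon_0$ is small. Relative to the uniform law, define the density
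$$r(x,y)=1+\theta\,(f(x)-\langle f\rangle)(g(y)-\langle g\rangle).$$
Both marginals are uniform, so (A) holds. For $x\le x'$ and nondecreasing $\phi$,
$$\int\phi\,d(P_{x'}-P_x)=\theta\{f(x')-f(x)\}\,\mathrm{Cov}(g,\phi)\ge0$$
by Harris's inequality. So (B′) holds. By (c), with probability at least $1-C2^{-k}$,
$$\beta=\tfrac\theta2\,\langle|f-\langle f\rangle|\rangle\,\langle|g-\langle g\rangle|\rangle\ge\varepsilon .$$

Now embed this model at random. Fix $p_0$ disjoint groups of $\lfloor p/p_0\rfloor$ coordinates. Place $x^s$ at a uniformly chosen position of group $s$, multiplied by a random sign. Do the same for $y$, and fill all other coordinates with independent fair signs. The positions and multipliers are drawn once for the whole sample.

The result is a monotone model with $\delta(X,Y)\le p_0q_0$. In case (ii) it also satisfies (B), because only one binary response depends on $X$ and the others are independent of it.

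**Step 3: replacing $f,g$ by their means.** We show that the law of an $n$-sample from $r$, averaged over $(f,g)$, is close to that of an $n$-sample from
$$\bar r(x,y)=1+\theta\,(\bar f(x)-\langle\bar f\rangle)(\bar g(y)-\langle\bar g\rangle).$$
Use rejection sampling with common uniform proposals $(x_i,y_i)$ and common uniform acceptance variables. The first sampler accepts with probability $r(x_i,y_i)/2$. The second accepts with probability
$$\tfrac12\{1+\theta(F_i-\langle\bar f\rangle)(G_i-\langle\bar g\rangle)\},$$
where $F_i,G_i$ come from (b) and are continued as i.i.d. sequences beyond $N$. The two samplers produce the two required laws, and each has acceptance rate $1/2$.

Their first $n$ outputs agree unless one of three things happens:

- the coupling in (b) fails;
- the difference in centering constants changes one of the first $N$ decisions;
- more than $N$ proposals are needed.

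By (b) and Markov's inequality, the total probability is at most
$$C(N^22^{-k}+N2^{-k/2})+2n/N.$$
This is below $1/16$ for large $k_0$ and small $c$. Applying the same random embedding to both samples does not increase the distance.

**Step 4: the second moment.** Let $\chi^2$ be the chi-square divergence of the embedded $\bar r$-sample, averaged over embeddings, from a uniform sample.

Take two independent embeddings. Put $\sigma_s=0$ if they choose different positions in group $s$, and otherwise let $\sigma_s$ be the product of their signs. The $\sigma_s$ are independent and symmetric. In terms of the Walsh coefficients $b_J$ of $\bar f$, set
$$A=\sum_{J\ne\emptyset}b_J^2\prod_{s\in J}\sigma_s,$$
and define $B$ from $\bar g$ in the same way. Then $A$ and $B$ are independent. The two embedded densities have inner product $1+\theta^2AB$. Hence
$$1+\chi^2=\mathbb E(1+\theta^2AB)^n\le\mathbb E\exp(n\theta^2AB).$$

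Grouping the sets $J$ by their largest element gives $A=\sum_s\sigma_sc_s$, where $c_s$ depends only on $\sigma_1,\dots,\sigma_{s-1}$. By (a) and Parseval's identity, $|c_s|\le\sum_{J\ni s}b_J^2\le(k/p_0)^2$. Successive conditioning gives, for real $z$,
$$\mathbb Ee^{zA}\le\Big[1+\Pr(\sigma_1\ne0)\{\cosh(zk^2/p_0^2)-1\}\Big]^{p_0}.\tag{9}$$

*Case (i).* By (9), $\mathbb Ee^{zA}\le\exp\{z^2k^4/(2p^3)\}$, and likewise for $B$ with $q$ in place of $p$. First average over $A$. Then write $e^{uB^2/2}=\mathbb E_Ze^{\sqrt u\,BZ}$ with $Z$ standard normal, and average over $B$ and $Z$. This gives
$$1+\chi^2\le\Big\{1-\frac{n^2\theta^4k^8}{(pq)^3}\Big\}^{-1/2}\le1+Cc^2 .$$

*Case (ii).* Here $|B|\le1$ and $\Pr(\sigma_1\ne0)\le2\delta/p$. The number $z_0=n\theta^2k^2/\delta^2$ is at most $Cc\min(1,\sqrt p/\delta)$. By (9),
$$1+\chi^2\le\exp\{(2\delta^2/p)(\cosh z_0-1)\}\le1+Cc^2 .$$

For small $c$, Steps 3 and 4 put the mixture of alternatives within total variation $1/8$ of the null. The average power of the test is therefore at most $\alpha+1/8$. For large $k_0$, the models with $\beta<\varepsilon$ have prior probability at most $1/8$. So some model with $\beta\ge\varepsilon$ gives power at most $\alpha+1/4$. ∎

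## A3 Additional Examples

**Theorem 1 is tight up to a constant.** Let $X$ be uniform on $[0,1]^p$ and $Y=\max_sX^s$. Then $\beta(X,Y)=1$ and $V=Y^p$. Also $\mathbb E[\sum_sX^s\mid Y]=(p+1)Y/2$ and $\mathrm{Cov}(Y,V)=p/\{(2p+1)(2p+2)\}$. Hence
$$\sum_s\rho_{s1}=\frac{3p}{2p+1}<\frac32 .$$

**Condition (A) cannot be dropped.** For independent fair bits $B_1,B_2$, let $X=(B_1,B_2,1-B_1,1-B_2)$ and $Y=\max(X^1X^4,X^2X^3)$. The response is a nondecreasing function of $X$, so (B) holds. Yet $Y$ is the XOR of the two bits, so $\delta(X,Y)=0$ while $\beta(X,Y)=1/2$.

**For non-binary responses, (B) cannot be weakened to stochastic order.** Let $X$ be a fair bit and $Y=2J+X$, with $J$ independent of $X$ and uniform on $\{1,\dots,m\}$. The pair is associated, and $Y$ is stochastically increasing in $X$. Here $\beta(X,Y)=1/2$ for every $m$, while $\rho_{11}=3/(4m)\to0$.
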